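# FACTOR REGRESSION FOR HETEROGENEOUS SUBPOPULATIONS WITHOUT PERVASIVENESS: THE MINIMAX PRICE OF OVERLAPPING LOADINGS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Subpopulations often share a regression relationship that is obscured by latent factors specific to each of them. The theory of this model has relied on pervasive factors and a sparse idiosyncratic covariance. We show that both conditions can be dropped, because the differences between the groups themselves reveal the shared part. The governing quantity is the overlap $\rho$, the largest eigenvalue of the average projection onto the group loading spaces. Consider $G$ groups of size $m$, with $n=Gm$, $p$ covariates, $s$ nonzero coefficients and Gaussian idiosyncratic terms. If $\rho$ is at most a constant smaller than $1/2$, a polynomial-time estimator has error of order $\sqrt{s\log(ep/s)/n}+\rho\sqrt{p/m}$, whatever the strengths of the factors. Once $\rho G$ exceeds a constant, no estimator improves on this by more than a squared logarithm. For $\rho>1/2$, the coefficients need not be identifiable. For dense coefficients and $p\le m$, the groups can be pooled at no cost in rate if and only if $\rho\sqrt G$ is bounded. In a regime of polynomial growth, we obtain the exact minimax rate, $\sqrt{p/n}+\rho\sqrt{p/m}/\log^2(e+\rho\sqrt G)$.

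*Key words and phrases:* Factor models, heterogeneity, hidden confounding, minimax rate, weak factors.

## 1. Introduction

Biomedical studies routinely combine disease stages, sites or batches. Each subpopulation brings unobserved sources of variation that affect both the covariates and the response. The reason to combine them is the hope that a relationship common to all of them can be learned at the accuracy of the total sample size. It is therefore important to know when this hope is justified.

Wang et al. (2023), building on Fan et al. (2018), gave the question a precise form. In their model, each group has its own factors, loadings and factor coefficients, while the idiosyncratic components share one covariance matrix and one coefficient vector. They remove the factors by principal component analysis (PCA) within groups and pool the residuals. Their guarantees require every factor to be pervasive, the shared covariance to be sparse, and $n=o(p^2)$. Under these conditions each group can separate factors from idiosyncratic terms without help from the others. A batch effect on a few variables, or a factor too weak for PCA to detect, is excluded.

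For a single population, factor-augmented regression (Fan, Lou and Yu (2024)) and spectral deconfounding (Ćevid, Bühlmann and Meinshausen (2020)) also rely on loadings spread over many variables. Bai and Ng (2023) allow weaker loadings, but PCA is inconsistent for sufficiently weak factors (Onatski (2012)). Armstrong, Weidner and Zeleneev (2022) developed panel estimators that are robust to such factors.

Several methods exploit differences between groups, including JIVE (Lock et al. (2013)) and personalized PCA (Shi and Al Kontar (2024)). Yang and Ma (2025) gave minimax bounds for a shared subspace, and found that spectral estimators can retain an error as the number of groups grows. Li and Lyu (2025) and Song, Yang and Ma (2026) analyze and correct the bias of such estimators. Gu, Liao and Cai (2026) separate invariant from environment-specific factors and allow non-pervasive loadings. In these papers the shared part has low rank and is located through its column space. In factor regression it has full rank, and it is also the noise that hides the factors. Closest to this situation, Block et al. (2024) showed that three exactly known matrices determine a common part when their low-rank semidefinite perturbations have independent ranges. Two matrices do not; see also Stott (2016).

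Here, we develop a minimax theory for the shared coefficients with no condition on factor strength, no sparsity of the shared covariance, and no knowledge of the numbers of factors. We assume instead that no direction lies close to the loading spaces of too many groups. The error is then the pooled rate that would apply if the factors were observed, plus a term $\rho\sqrt{p/m}$. The second term is the combined effect of factors that are individually undetectable.

We prove that this term is unavoidable for every estimator, up to a squared logarithm. This yields a necessary and sufficient condition for pooling at no cost. We also show that the logarithm is real: in a regime of polynomial growth, a bias correction attains the lower bound up to a constant.

Section 2 sets up the model, and Section 3 describes the estimators. Section 4 states the results, and Section 5 concludes. All proofs are in the Supplementary Material that follows.

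## 2. Motivation and Model Framework

### 2.1. Motivation

For groups $g=1,\dots,G$, the model of Wang et al. (2023) is
$$X_g=F_g\Lambda_g+U_g,\qquad Y_g=F_g\gamma_g+U_g\beta+\epsilon_g.\tag{2.1}$$
Here $X_g$ is $m\times p$, the rows of $U_g$ have covariance $\Sigma_u$, and the noise $\epsilon_g$ has variance $\sigma^2$ and is independent of $U_g$. We omit group means, since orthonormal contrasts remove them at the cost of one observation per group.

If the factors have identity covariance, the population least squares coefficient in group $g$ is
$$\beta+(\Sigma_u+\Lambda_g'\Lambda_g)^{-1}\Lambda_g'(\gamma_g-\Lambda_g\beta).$$
Thus group-specific regressions are biased, as is a global regression in general. When $\Sigma_u$ is unrestricted, one group cannot remove the bias, because a Gaussian factor can be absorbed into the idiosyncratic term. Several groups can, since variation that is missing from most of them is not shared.

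### 2.2. Factor model framework

Put $d=p+1$ and $n=Gm$. We treat the response as one more column:
$$Z_g=(X_g,Y_g)=M_g+E_g,\qquad M_g=F_g(\Lambda_g,\gamma_g),\qquad E_g=(U_g,U_g\beta+\epsilon_g).$$
The rows of $E_g$ have a common $d\times d$ covariance $\Omega$, with $\Omega_{xx}=\Sigma_u$ and $\beta=\Omega_{xx}^{-1}\Omega_{xy}$. We regard the $M_g$ as arbitrary fixed matrices. Random factors independent of the $E_g$ are covered by conditioning.

Let $K_g$ be the rank of $M_g$, and let $P_g$ be the orthogonal projection onto its row space. This space is contained in the row space of $(\Lambda_g,\gamma_g)$. Write $Q_g=I-P_g$, and write "ave" for $G^{-1}\sum_g$.

**Definition 1.** The *overlap* of the groups is the spectral norm of $\bar P=\operatorname{ave}P_g$.

One minus the overlap is the misalignment of Shi and Al Kontar (2024). The overlap is $1/G$ for mutually orthogonal loading spaces, and one if some direction belongs to all of them. For independent, uniformly distributed $K$-dimensional spaces, it is $O_P(1/G+K/d)$ by Lemma 1. It does not depend on the sizes of the loadings.

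## 3. Model Estimation

We first estimate $\Omega$ and then $\beta$. Let $\eta=\sqrt{d/m}$. The procedure uses the thresholds
$$t_0=C_0\eta,\qquad t_1=C_1\eta,\qquad t=C_2\sqrt{md},$$
and a cutoff $C_*$ between small and large groups. The constants $C_0,C_1,C_*,C_2$ are taken sufficiently large, in this order. Functions of symmetric matrices act on their eigenvalues.

### 3.1. Shared covariance estimation

*Small groups, $m\le C_*d$.* Fix a smooth nonincreasing function $w$ that equals one on $(-\infty,4]$ and zero on $[5,\infty)$. Let $\hat h$ be $\min_g\lambda_{\min}(Z_gZ_g')$, rounded down to a multiple of $t$. Set
$$V_g=\frac{Z_gZ_g'-\hat hI}{t},\qquad \hat\Omega=\frac{\sum_gZ_g'w(V_g)Z_g}{\sum_g\operatorname{tr}w(V_g)}.\tag{3.1}$$
This is a smoothed version of groupwise PCA, applied jointly to $(X_g,Y_g)$ and corrected for degrees of freedom.

*Large groups, $m>C_*d$.* A harmful factor may now be much smaller than $\Omega$, so the groups must be compared with each other. Let $\hat\Omega_g=Z_g'Z_g/m$, and solve the concave program
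$$S_0=\operatorname*{argmax}_{S}\ \{\operatorname{tr}S+t_0\operatorname{ave}\log\det(\hat\Omega_g+t_0I-S)\}\tag{3.2}$$
over symmetric $S$ for which all the arguments are positive definite. This is a barrier form of the search for a common lower bound of maximal trace. That problem also arises in quantum state exclusion (Bandyopadhyay et al. (2014)).

Next, define
$$\mathcal T(S)=\operatorname{ave}\,S^{1/2}\min\{S^{-1/2}\hat\Omega_gS^{-1/2},\,1+t_1\}\,S^{1/2}.\tag{3.3}$$
Capping eigenvalues is the idea of the trim transform of Ćevid, Bühlmann and Meinshausen (2020). Here the cap is relative to a matrix learned from all the groups. Put $S_{k+1}=\mathcal T(S_k)$ if this is defined and lies within $2t_0$ of $S_0$ in spectral norm. Otherwise put $S_{k+1}=S_k$. Let $\hat\Omega$ be the result after $\lceil\log G\rceil+1$ steps.

### 3.2. Estimation of regression coefficients

Let $\|z\|_{(s)}$ be the Euclidean norm of the $s$ largest entries of $z$ in absolute value. With $\kappa$ as in Assumption 1 below, solve the convex program
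$$\hat\beta\in\operatorname*{argmin}_b\ \Big\{\|\hat\Omega_{xx}b-\hat\Omega_{xy}\|_{(s)}+\frac{\|b\|_1}{8\kappa\sqrt s}\Big\}.\tag{3.4}$$
Dense coefficients correspond to $s=p$. No step uses the ranks $K_g$ or the actual value of the overlap.

### 3.3. Bias correction

For dense coefficients and large groups, a further step reduces the effect of undetectable factors. Given an integer $J\ge1$, put $b_j=1+j/J$ for $j=1,\dots,J$. Define weights $c_j$ by
$$\sum_{j=1}^J\frac{c_jx}{1+b_jx}=\frac{\sin^2\big(\sum_j\arctan\sqrt{b_jx}\big)}{\big(\sum_j\sqrt{b_j}\big)^2},\qquad x\ge0.\tag{3.5}$$
The right side is a Chebyshev–Markov rational function (Borwein and Erdélyi (1995)). It has slope one at zero, yet never exceeds $J^{-2}$.

Split each group in half, and let $S$ be the estimator of Section 3.1 from the first halves. In the rest of this subsection, $m$, $t_1$ and $\hat\Omega_g$ refer to the second halves.

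Let $N$ be the sample second-moment matrix of $m$ standard normal $d$-vectors, minus $I$, with its eigenvalues clipped to $[-t_1/8,t_1/8]$. For $0\le\alpha\le4/t_1$, let
$$\vartheta(\alpha)=d^{-1}\,\mathbb E\operatorname{tr}(I+\alpha N)^{-1}\in[2/3,2].$$
This function involves no unknown parameter and can be simulated. By continuity, choose $\alpha_j$ with $\alpha_j\vartheta(\alpha_j)=b_j/t_1$. Set
$$\tilde\Omega=S-\sum_{j=1}^J\frac{c_j}{\alpha_j\vartheta(\alpha_j)^2}\operatorname{ave}\,S\{S+\alpha_j(\hat\Omega_g-S)\}^{-1}S,\qquad\tilde\beta=\tilde\Omega_{xx}^{-1}\tilde\Omega_{xy}.\tag{3.6}$$

## 4. Theoretical Properties

Theorem 1 bounds the error of $\hat\beta$, and Theorem 2 gives a lower bound for all estimators. Theorem 3 closes the logarithmic gap between them in a regime of polynomial growth. Theorem 4 shows that the overlap threshold $1/2$ cannot be raised.

We write $\|\cdot\|$ for the Euclidean and spectral norms. For a symmetric matrix $A$, let $\|A\|_{[k]}$ be the supremum of $|v'Av|$ over unit vectors with at most $k$ nonzero entries. The rate available when the factor components are known is
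$$\psi=\sqrt{\frac{s\log(ep/s)}{n}}.$$
Unless stated otherwise, positive constants $c$ and $C$ depend only on $\kappa$ and $\rho_0$ below.

### 4.1. Consistency without pervasiveness

**Assumption 1.** *The rows of $E_1,\dots,E_G$ are independent $N(0,\Omega)$ vectors, with $\kappa^{-1}I\preceq\Omega\preceq\kappa I$ for a constant $\kappa\ge2$. The vector $\beta$ has at most $s$ nonzero entries, where $1\le s\le p$.*

**Assumption 2 (Overlap).** *We have $\|\bar P\|\le\rho$, where $1/G\le\rho\le\rho_0$ for a constant $\rho_0<1/2$.*

**Assumption 3.** *We have $\sum_gK_g\le n/2$ and $\log G\le\min(m,d)$.*

Assumption 1 places no structure on $\Sigma_u$ beyond its conditioning. In Assumption 2, the inequality $\rho\ge1/G$ is automatic once any group has a factor. Assumption 3 leaves half of the degrees of freedom for the shared part.

**Theorem 1.** *Suppose Assumptions 1–3 hold and $\psi+\rho\eta\le c$. Then, with probability at least $1-e^{-5\min(m,n\psi^2)}$,*
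$$\|\hat\Omega-\Omega\|_{[2s+1]}+\|\hat\beta-\beta\|\le C\Big(\sqrt{\frac{s\log(ep/s)}{n}}+\rho\sqrt{\frac pm}\Big).\tag{4.1}$$

The factors may be pervasive, undetectable, or any mixture of the two. Their loadings may be sparse, and their number may be proportional to $\min(m,p)$. For fixed $G\ge3$, the bound is $O(\sqrt{p/n})$, even if $p$ is fixed. The corresponding ridge bound of Wang et al. (2023) is $n^{-1/4}+\sqrt{p/n}$, under the conditions listed in Section 1. If $\rho\asymp1/G$, the second term of (4.1) is $\sqrt{p/(nG)}$. Hence sparse coefficients can be estimated with $p\gg n$ when there are many groups.

The same argument covers loadings that are spread over many variables, whatever their overlap.

**Corollary 1.** *Suppose Assumptions 1 and 3 hold, $m\le C_*d$, the absolute column sums of $\Sigma_u$ are at most $\kappa$, and $\max_j\bar P_{jj}\le\mu/d$ for some $\mu\ge1$. Then Theorem 1 holds with $\mu s/\sqrt{md}$ in place of $\rho\eta$ and $\rho\sqrt{p/m}$.*

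A bounded number of pervasive factors, with bounded entries in $(\Lambda_g,\gamma_g)$, gives $\mu=O(1)$. For bounded $G$ and $p\gtrsim n$, we thus recover the Lasso rate of Wang et al. (2023) in the Gaussian case. The rate persists when the loadings are rescaled arbitrarily.

### 4.2. Minimax optimality

Let $\mathcal R$ be the infimum of all $r$ for which some estimator $\check\beta$ satisfies $\mathbb P(\|\check\beta-\beta\|>r)\le1/10$ under every parameter obeying Assumptions 1–3. Assumption 1 implies $\|\beta\|\le\kappa$. Thus Theorem 1, or the zero estimator when $\psi+\rho\eta>c$, gives $\mathcal R\le C(\psi+\rho\eta)$.

**Theorem 2.** *Suppose $\psi\le1$ and $\rho\eta\le1$. Then $\mathcal R\ge c\psi$. If also $\rho G\ge C$, then*
$$\mathcal R\ge\frac{c\,\rho\eta}{\log^2\big(e+\rho\eta\sqrt{n/\min(s,m)}\big)}.\tag{4.2}$$

Under these conditions, (4.1) is optimal up to a factor $\log^2n$ at every sparsity level. The proof uses factor scores that are independent random signs, so the bound is not caused by unusual scores. At a fixed overlap, adding groups reduces the second term by at most a logarithmic factor.

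**Corollary 2.** *Let $s=p\le m$. Along any sequence of problems, $\mathcal R=O(\sqrt{p/n})$ if and only if $\rho\sqrt G=O(1)$.*

At the overlap level $\rho\asymp1/G+K/p$ of randomly oriented loadings, the condition reads $G\lesssim(p/K)^2$. Beyond this threshold, the logarithm in (4.2) is part of the true rate.

**Theorem 3.** *Fix $a\in(0,1/2)$. Let $s=p$, $\rho\le G^{-a}$ and $G^{2a}\le d\le G^{-a}m$, and add the restriction $\max_gK_g\le G^{-a}d$ to Assumptions 1–3. Then, with constants that may also depend on $a$,*
$$\mathcal R\asymp\sqrt{\frac pn}+\frac{\rho\sqrt{p/m}}{\log^2(e+\rho\sqrt G)}.$$
*When $\rho\sqrt G\ge C$, this rate is attained by $\tilde\beta$ with $J=\lfloor c\log(\rho\sqrt G)\rfloor$.*

### 4.3. Necessity of the overlap condition

**Theorem 4.** *Let $\rho>1/2$, let $G$ be even, and let $m\ge2$. There are two models satisfying Assumption 1, with one Gaussian factor per group and overlap at most $\rho$, that give the same distribution of the data. Their coefficient vectors are $1$-sparse and lie at distance $1/2$.*

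The constant $1/2$ parallels the coherence threshold of Saunderson et al. (2012) for a single covariance matrix with diagonal noise.

## 5. Conclusion

Subpopulations with sufficiently different loading spaces determine their shared regression, even when their factors cannot be estimated. The overlap governs identifiability, the range in which pooling is free, and the error outside that range.

Three limitations remain. Our proofs use Gaussian idiosyncratic terms, whereas Wang et al. (2023) allow sub-Gaussian ones. We treat equal group sizes, which covers comparable sizes by discarding observations. Finally, outside the regime of Theorem 3, a squared logarithm can separate the bounds, and for sparse coefficients with $\rho G<C$ we prove only the lower bound $c\psi$. The tuning constants have not been optimized or studied numerically.

## Supplementary Material

Section S1 gives supporting lemmas, and Sections S2–S5 prove Theorems 1–4 and the corollaries. We drop the index $g$ when considering one group.

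We use three standard facts; see Vershynin (2018) for the first two.

**(F1)** The unit sphere of $\mathbb R^r$ has a net of at most $9^r$ points on which every quadratic form attains at least half of its norm.

**(F2)** Let $E$ have $k$ independent $N(0,\Sigma)$ rows, with $\|\Sigma\|\le\kappa$ and $\operatorname{rank}\Sigma\le r$. For $x\ge1$, with probability at least $1-e^{-x}$,
$$\|E'E-k\Sigma\|\le C\{\sqrt{k(r+x)}+r+x\},\qquad\|EE'-(\operatorname{tr}\Sigma)I\|\le C\{\sqrt{r(k+x)}+k+x\}.$$

**(F3)** If $A\succ0$ and $P$ is a projection, the projection onto the range of $AP$ is at most $\|A^{-1}\|^2APA$.

Note also that $\operatorname{ave}K_g=\operatorname{tr}\bar P\le\rho d$ under Assumption 2.

### S1. Supporting lemmas

**Lemma 1.** *Let $Q_g$ be fixed projections of rank at least $d-k_g$. Let $B_g$ be independent random matrices with $0\preceq B_g\preceq Q_g$ and $\operatorname{tr}B_g\le k_g$. Suppose the law of $B_g$ is invariant under orthogonal transformations of the range of $Q_g$. Fix a subspace of dimension $r$ and let $x\ge r$. With probability at least $1-e^{-x}$, the compression of $\sum_gB_g$ to that subspace has norm at most $C(\sum_gk_g+x)/d$.*

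*Proof.* Groups with $k_g>d/2$ contribute at most $2\sum_gk_g/d$. For any other group, let $\chi$ be an independent standard normal vector in the range of $Q_g$. For a unit vector $v$, the variable $v'B_gv$ is distributed as $\|Q_gv\|^2\chi'B_g\chi/\|\chi\|^2$. The length of $\chi$ is independent of its direction, and $\mathbb E\|\chi\|^2\ge d/2$. Jensen's inequality therefore gives
$$\mathbb E\exp(d\,v'B_gv/8)\le\mathbb E\exp(\chi'B_g\chi/4)\le e^{k_g/2}.$$
Apply Markov's inequality and (F1). ∎

**Lemma 2.** *Suppose $\|\bar P\|\le\rho<1/2$ and, for all $g$,*
$$\hat\Omega_g\succeq\Omega-\delta I,\qquad Q_g(\hat\Omega_g-\Omega)Q_g\preceq\delta Q_g.$$
*If $t_0>2\delta/(1-2\rho)$, then $\|S_0-\Omega\|\le t_0$.*

*Proof.* Consider (3.2) with any $\tau\ge t_0$ in place of $t_0$. The objective is strictly concave with compact superlevel sets. Its maximizer $S(\tau)$ is continuous in $\tau$ by the implicit function theorem. With $N_g=\hat\Omega_g+\tau I-S(\tau)\succ0$, it satisfies
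$$\operatorname{ave}N_g^{-1}=I/\tau.$$
Let $\Delta=S(\tau)-\Omega$ have largest eigenvalue $\lambda$, with unit eigenvector $v$. We claim that $\lambda\le\tau-\delta$ implies $\lambda<\tau-\delta$.

Under this hypothesis, $A=(\tau-\delta)I-\Delta$ satisfies $0\preceq A\preceq N_g$. Averaging $A^{1/2}N_g^{-1}A^{1/2}\preceq I$ gives $A\preceq\tau I$, that is, $\Delta\succeq-\delta I$. Hence $\Delta\succeq(\lambda+\delta)vv'-\delta I$.

Put $y_g=Q_gv$, $q_g=\|y_g\|^2$ and $\bar q=\operatorname{ave}q_g\ge1-\rho$. Then
$$y_g'N_gy_g\le(\tau+2\delta)q_g-(\lambda+\delta)q_g^2.$$
By the Cauchy–Schwarz and Jensen inequalities,
$$\bar q^2\le(\operatorname{ave}v'N_g^{-1}v)(\operatorname{ave}y_g'N_gy_g)\le\tau^{-1}\{(\tau+2\delta)\bar q-(\lambda+\delta)\bar q^2\}.$$
Thus $\tau+\lambda+\delta\le(\tau+2\delta)/(1-\rho)<2\tau$, which proves the claim.

The harmonic–arithmetic mean inequality gives $S(\tau)\preceq\operatorname{ave}\hat\Omega_g$, so $\lambda<\tau-\delta$ for large $\tau$. By continuity and the claim, this persists down to $t_0$. There, $-\delta I\preceq\Delta\preceq t_0I$. ∎

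For large groups, let $H_g$ project onto the column space of $M_g$, and write
$$\hat\Omega_g=L_g+W_g,\qquad L_g=Z_g'H_gZ_g/m,\qquad W_g=E_g'(I-H_g)E_g/m.\tag{S.1}$$
The two terms are independent, $L_g\succeq0$ has rank at most $K_g$, and $mW_g$ is Wishart with $m-K_g$ degrees of freedom. Let $\bar W=\operatorname{ave}W_g$. Since $\log G\le d\le m$, (F2) gives, with probability at least $1-e^{-10d}$,
$$\max_g\{\|W_g-\Omega\|+\|E_g'E_g/m-\Omega\|\}\le\delta:=C\eta.\tag{S.2}$$

**Lemma 3.** *Under Assumptions 1–3, there is a constant $A\ge1$, depending only on $\kappa$, with the following property. If $A\eta\le t_1\le1/A$, then with probability at least $1-3e^{-10d}$, every $S$ with $\|S-\Omega\|\le t_1$ satisfies*
$$\|\mathcal T(S)-\bar W\|\le A\big(\rho t_1+\|S-\Omega\|^2/t_1\big).$$

*Proof.* The map $\mathcal T$ commutes with invertible linear changes of variables, so take $\Omega=I$. This changes norms by at most a factor $\kappa$, and the overlap by at most $\kappa^2$, by (F3). Put $N=W-I$ and $\Delta=S-I$. For large $A$, we have $\|\Delta\|\le1/2$, and $\|N\|\le t_1/8$ on (S.2).

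Let $\tilde P$ project onto the range of $L$, and let $\tilde Q=I-\tilde P$. Then $\tilde P\preceq2P+2Q\tilde PQ$. Lemma 1 applies to the matrices $Q_g\tilde P_gQ_g$. Taking $x=10d$ and using $\rho\ge1/G$, we obtain
$$\|\operatorname{ave}\tilde P_g\|\le C\rho.\tag{S.3}$$

Let $N_0=\tilde QN\tilde Q$, and define
$$B=1\{\|N\|\le t_1/8\}\sum_{k\ge0}2^kt_1^{-2k-2}N_0^k\tilde QN\tilde PN\tilde QN_0^k.$$
Then $0\preceq B\preceq\tilde Q$ and $\operatorname{tr}B\le K$. Given the $L_g$, Lemma 1 applies again and yields $\|\operatorname{ave}B_g\|\le C\rho$. None of these events involves $S$.

Collect the generalized eigenvalues exceeding $t_1$ in a diagonal matrix $\Theta$, so that
$$(\hat\Omega_g-S)\Phi=S\Phi\Theta,\qquad\Phi'S\Phi=I.$$
The $g$th term of (3.3) is $W+D$, where $D=L-S\Phi(\Theta-t_1I)\Phi'S$. Since $\hat\Omega_g-S\succeq N-\Delta$, the capped matrix is within $Ct_1$ of $S$. Hence $\|D\|\le Ct_1$.

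Put $\Psi=\tilde QS\Phi$. Multiplying the eigenvalue equation by $\tilde Q$ removes $L$:
$$\Psi\Theta=\tilde QN\tilde P\Phi-(N_0+\tilde Q)\Delta\Phi+N_0\Psi.$$
Iterating gives
$$\Psi\Theta=\sum_{k\ge0}N_0^k\{\tilde QN\tilde P\Phi-(N_0+\tilde Q)\Delta\Phi\}\Theta^{-k}.$$
For a unit vector $v$, the Cauchy–Schwarz inequality yields
$$\|\Theta\Psi'v\|^2\le C(t_1^2v'Bv+\|\Delta\|^2).$$
Moreover, $\|D\tilde Qv\|\le C\|\Theta\Psi'v\|$ and $|v'\tilde QD\tilde Qv|\le\|\Theta\Psi'v\|^2/t_1$. Splitting $v=\tilde Pv+\tilde Qv$, we conclude that
$$|v'Dv|\le Ct_1v'(\tilde P+B)v+C\|\Delta\|^2/t_1.$$
Averaging over $g$ proves the lemma. ∎

**Lemma 4.** *Suppose Assumptions 1 and 3 hold, $m\le C_*d$ and $\psi\le1$. Let $|\cdot|$ be a norm such that $\|u\|\le|u|$ and $|\Omega u|\le C|u|$ for all $u$, and $|v|\le C$ for all $(2s+1)$-sparse unit vectors $v$. Put*
$$\varrho=\sup_{|u|\le1}u'\bar Pu+(\operatorname{tr}\bar P+1/G)/d.$$
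*Then (3.1) satisfies $\|\hat\Omega-\Omega\|_{[2s+1]}\le C(\psi+\varrho\eta)$ with the probability stated in Theorem 1.*

*Proof. Step 1: the spectrum.* Let
$$\xi=\max\{1,\ (\|EE'-(\operatorname{tr}\Omega)I\|+2\|EP\|^2)/t\}.$$
Since $K\le m$, (F2) gives $\mathbb P(\xi>y)\le e^{-10my}$ for $y\ge1$, once $C_2$ is large. Because $M=MP$,
$$ZZ'\succeq MM'/2+EE'-2EPE'\succeq MM'/2+(\operatorname{tr}\Omega-t\xi)I.$$
Also, the quadratic forms of $ZZ'$ and $EE'$ agree on the null space of $M'$.

Let $\mathcal E$ be the event that every $\xi_g$ equals one. It has probability at least $1-e^{-9m}$. Some group has $K_g<m$, so $|\hat h-\operatorname{tr}\Omega|\le2t$ on $\mathcal E$. At most five multiples of $t$ satisfy this inequality. By a union bound, we may replace $\hat h$ by a fixed such value $h$.

Let $\lambda_j$ be the eigenvalues of $V=(ZZ'-hI)/t$. Put $\ell_j=\max(1,\lambda_j)$ and $\|y\|_\ell^2=\sum_jy_j^2/\ell_j$, with coordinates taken in the eigenbasis. Let $\tilde K$ count the eigenvalues above three. The preceding facts give $MM'\preceq2t(V+3\xi I)$, and hence
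$$\|Mu\|_\ell^2\le8t\xi\|Pu\|^2,\qquad\tilde K\le K+m1\{\xi>1\}.\tag{S.4}$$
In particular, the denominator in (3.1) is at least $n/2$ on $\mathcal E$.

Fix a $(2s+1)$-sparse unit vector $v$. It remains to bound $\sum_gf_g$, where
$$f=(Zv)'w(V)Zv-(v'\Omega v)\operatorname{tr}w(V).$$

*Step 2: the mean.* Let $\pi=1-w$ and $\Pi=\pi(V)$. Let $\pi_{ij}\ge0$ be the divided difference of $\pi$ at $(\lambda_i,\lambda_j)$. In the eigenbasis, the derivative of $\pi(V)$ is entrywise multiplication by $(\pi_{ij})$ (Bhatia (1997), Chapter V).

Gaussian integration by parts against $Eu$ differentiates $Z$ in the directions $e_i(\Omega u)'$. The corresponding derivative of $ZZ'$ is $e_i(Z\Omega u)'+(Z\Omega u)e_i'$. The sum over $i$ may be evaluated in the eigenbasis, which gives
$$\begin{aligned}\mathbb E\,(Eu)'\Pi Mu&=\mathbb E\,\mathcal C(Z\Omega u,Mu),\\ \mathbb E\{(Eu)'\Pi Eu-(u'\Omega u)\operatorname{tr}\Pi\}&=\mathbb E\,\mathcal C(Z\Omega u,Eu).\end{aligned}\tag{S.5}$$
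Here $\mathcal C$ is the positive semidefinite form
$$\mathcal C(y,z)=t^{-1}\sum_j\Big(\pi_{jj}+\sum_i\pi_{ij}\Big)y_jz_j.$$

We always have $\pi_{ij}\le C/\max(\ell_i,\ell_j)$. If $\lambda_i\le3$, we also have $\pi_{ij}\le4\pi(\lambda_j)/\ell_j$. Therefore
$$\pi_{jj}+\sum_i\pi_{ij}\le C\{\tilde K+m\pi(\lambda_j)\}/\ell_j.$$
Together with (S.4), this gives
$$\mathcal C(Mu,Mu)\le Cm\xi\|Pu\|^2,\qquad\mathcal C(Eu,Eu)\le\frac Ct\{\tilde K\|Eu\|^2+m(Eu)'\Pi Eu\}.$$

Define the finite quantities
$$\Gamma=\sup_{|u|\le1}\operatorname{ave}\mathbb E\{\mathcal C(Mu,Mu)+\mathcal C(Eu,Eu)\},\qquad\Upsilon=\sup_{|u|\le1}\operatorname{ave}\mathbb E\,(Eu)'\Pi Eu.$$
Use the last bounds, (S.5), the Cauchy–Schwarz inequality and $me^{-5m}\le1/G$. They yield
$$\Gamma\le C\{m\varrho+(m/t)(\varrho d+\Upsilon)\},\qquad\Upsilon\le C(\varrho d+\Gamma).$$
These constants do not depend on $C_2$, and $m/t\le\sqrt{C_*}/C_2$. For large $C_2$, the two inequalities therefore imply $\Gamma\le C\varrho t$.

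Finally, $(Mv)'w(V)Mv\le5\|Mv\|_\ell^2$. Expanding $f$ with $Z=M+E$ and applying (S.4) and (S.5) gives
$$|\operatorname{ave}\mathbb Ef_g|\le C\varrho t.\tag{S.6}$$

*Step 3: fluctuations.* Put $y=Zv$ and
$$R=\|y\|_\ell^2\le2\|Ev\|^2+16t\xi\|Pv\|^2.$$
Then $|f|\le C(R+m)$. With $\dot w$ the derivative of $w$, the gradient of $f$ in $Z$ is
$$\nabla f=2w(V)yv'+\frac2t\{Dw(V)[yy']-(v'\Omega v)\dot w(V)\}Z.$$
The eigenvalues of $ZZ'$ are at most $Cd\ell_j$. Also, $\pi_{ij}=0$ unless $\min(\ell_i,\ell_j)\le5$, so $\pi_{ij}^2\ell_j\le C/(\ell_i\ell_j)$. Consequently $\|Dw(V)[yy']Z\|_F^2\le CdR^2$ and $\|\dot w(V)Z\|_F^2\le Cdm$. It follows that
$$\|\nabla f\|_F\le C(\sqrt m+R/\sqrt m).$$

Call a group light if $t\|P_gv\|^2\le m$. For such a group, $\|R\|_{L^k}\le C(m+k)$. For $k\le m$, use the Gaussian inequality $\|f-\mathbb Ef\|_{L^k}\le C\sqrt k\,\big\|\|\nabla f\|_F\big\|_{L^k}$ (Pisier (1986)). For $k>m$, use $|f|\le C(R+m)$. In both cases,
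$$\|f-\mathbb Ef\|_{L^k}\le C(\sqrt{km}+k).$$
Thus $f-\mathbb Ef$ is sub-gamma with variance factor $Cm$ and scale $C$ (Boucheron, Lugosi and Massart (2013), Theorem 2.3). The centered sum over light groups is at most $C(\sqrt{nx}+x)$ in absolute value, with probability at least $1-2e^{-x}$.

There are at most $CGt\varrho/m$ other groups. Each satisfies $|f|\le C(\|Ev\|^2+t\xi\|Pv\|^2)$. Their absolute expectations sum to at most $CGt\varrho$. On $\mathcal E$, a chi-squared bound shows that their absolute values sum to at most $C(Gt\varrho+x)$, outside an event of probability $e^{-x}$.

Combining these bounds with (S.6) gives
$$\Big|\sum_gf_g\Big|\le C(n\varrho\eta+\sqrt{nx}+x).$$
Take $x=Cn\psi^2$, and apply (F1) on every support of size $\min(2s+1,d)$. ∎

**Lemma 5.** *If $\delta_s=\|\hat\Omega-\Omega\|_{[2s+1]}<1/(32\kappa)$, then $\|\hat\beta-\beta\|\le32\kappa^2\delta_s$.*

*Proof.* Put $h=\hat\beta-\beta$, $y=\|h\|_1/\sqrt s$ and $\lambda=1/(8\kappa)$. We have $\|\hat\Omega_{xx}\beta-\hat\Omega_{xy}\|_{(s)}\le2\kappa\delta_s$. Optimality in (3.4) gives
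$$\|\hat\Omega_{xx}h\|_{(s)}+\lambda y\le4\kappa\delta_s+2\lambda\|h\|.$$
If the conclusion fails, the right side is at most $3\lambda\|h\|$. Sorting the entries splits $h$ into $s$-sparse blocks whose norms sum to at most $\|h\|+y\le4\|h\|$. Hence
$$(\kappa^{-1}-16\delta_s)\|h\|^2\le h'\hat\Omega_{xx}h\le\lambda(\|h\|+y)(3\|h\|-y)\le4\lambda\|h\|^2,$$
which is a contradiction. ∎

### S2. Proofs of Theorem 1 and Corollary 1

By Lemma 5, it suffices to bound $\|\hat\Omega-\Omega\|_{[2s+1]}$. For small groups, apply Lemma 4 with the Euclidean norm, for which $\varrho\le3\rho$.

For large groups, choose $C_0\ge1$ so that $t_0>2\delta/(1-2\rho_0)$, with $\delta$ from (S.2). Then take $C_1\ge18AC_0$, and take $C_*$ so large that $t_1\le1/A$. We have $\hat\Omega_g\succeq W_g$ and $Z_gQ_g=E_gQ_g$. Lemma 2 therefore gives $\|S_0-\Omega\|\le t_0$, and every iterate satisfies $\|S_k-\Omega\|\le3t_0$. By (F2), with probability at least $1-e^{-10d}$,
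$$\|\bar W-\Omega\|\le C(\eta/\sqrt G+\rho\eta^2)\le C\sqrt\rho\,\eta.$$
Lemma 3 now yields
$$\|\mathcal T(S_k)-\Omega\|\le\|S_k-\Omega\|/6+C\sqrt\rho\,\eta.$$

If $\rho$ is below a small constant, the right side is at most $t_0$, so every update is accepted. After $\lceil\log G\rceil$ steps, the error is at most $C\sqrt\rho\,\eta$. One more use of Lemma 3 gives
$$\|\hat\Omega-\bar W\|\le C\rho\eta.$$
For larger $\rho$, the same bound follows from $\|\hat\Omega-\bar W\|\le3t_0+\delta$.

Finally, (F2) and a union bound over supports give $\|\bar W-\Omega\|_{[2s+1]}\le C(\psi+\rho\eta^2)$, with probability at least $1-e^{-10n\psi^2}$. Since $n\psi^2\le d$, Theorem 1 follows.

For Corollary 1, apply Lemma 4 with $|u|=\|u\|+\|u\|_1/\sqrt s$. The first $p$ entries of $\Omega u$ are $\Sigma_u(u_x+\beta u_y)$, and $\|\beta\|_1\le\kappa\sqrt s$. Thus $|\Omega u|\le C|u|$. Also, $u'\bar Pu\le\mu\|u\|_1^2/d$ and $\operatorname{tr}\bar P\le\mu$, so $\varrho\le3\mu s/d$. ∎

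### S3. Proofs of Theorem 2 and Corollary 2

Take $M_g=0$, $\Sigma_u=I$ and $\sigma=1$. The Kullback–Leibler divergence between coefficient vectors $\beta_1$ and $\beta_2$ is then $n\|\beta_1-\beta_2\|^2/2$. The usual packing of $s$-sparse vectors of length $c\psi$ gives $\mathcal R\ge c\psi$ (Raskutti, Wainwright and Yu (2011); Tsybakov (2009), Chapter 2).

For (4.2), we hide a change in $\Omega$ behind a Poisson number of weak factors. Exchanging a Gaussian component for small jumps is an idea from volatility estimation (Jacod and Reiss (2014)). We combine it with moment matching (Cai and Low (2011); Carpentier et al. (2021)) and the Hermite expansion of a spiked likelihood ratio (Kunisky, Wein and Bandeira (2019)).

*Step 1: the prior.* Let $s_0=\min(s,m)$, $r=s_0+1$ and $T=\{1,\dots,s_0,d\}$. For a small constant $c_0$, put
$$K=c_0\rho\sqrt{rd},\qquad\theta=c_0\eta,\qquad J=\big\lceil\log(e+\rho\eta\sqrt{n/s_0})\big\rceil.$$
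Markov's polynomial inequality bounds the derivative at zero of a polynomial of degree $J$ by $2J^2$ times its supremum on $[0,1]$. By the Hahn–Banach theorem, there is thus a signed measure $\nu$ on $[0,1]$, of total variation at most one, with moments
$$\nu_1=\frac1{2J^2},\qquad\nu_j=0\quad(2\le j\le J).$$

Let $D$ be diagonal, with entries $\sqrt{d/r}$ on $T$ and one elsewhere. For $\omega$ uniform on the unit sphere of $\mathbb R^d$, put
$$l=D^{1/2}\omega,\qquad\zeta=\omega_T/\|\omega_T\|,\qquad\mathcal A=\{\|\omega_T\|^2\le4r/d\}.$$
Let $u$ range over the vectors whose first $s_0$ entries are $\pm s_0^{-1/2}$ and whose other entries vanish. With "clip" denoting truncation to $[-1,1]$, define
$$q_u(\omega)=\operatorname{clip}(\sqrt r\,u'\zeta)\operatorname{sign}(\zeta_d)1_{\mathcal A}.$$
Reflection symmetry gives $\mathbb E(q_u\omega\omega')=\varkappa(ue_d'+e_du')$, where
$$\varkappa=\mathbb E(\|\omega_T\|^21_{\mathcal A})\ \mathbb E\{\operatorname{clip}(\sqrt r\zeta_1)\zeta_1|\zeta_d|\}\asymp1/d.$$
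Indeed, $d\|\omega_T\|^2/r$ has mean one and second moment at most two, so the first factor lies in $[r/(2d),r/d]$. The second factor, multiplied by $r$, is positive for each $r\ge2$ and has a positive limit.

Independently in each group, draw a Poisson process of points $(x,\omega,f)$ with intensity
$$K\{|\nu|(dx)+q_u(\omega)\nu(dx)\}\,d\omega\,df.$$
Here $d\omega$ and $df$ are the uniform probability measures on the sphere and on $\{\pm1\}^m$. Let $M_g$ be the sum of $\sqrt{\theta x}\,fl'$ over these points. Set
$$\Omega_u=I-K\theta\nu_1\mathbb E(q_ull')=I-\tau(ue_d'+e_du'),\qquad\tau\asymp c_0^2\rho\eta/J^2.$$
For small $c_0$, we have $\tau\le1/2$. Assumption 1 then holds, and $\beta$ consists of the first $p$ entries of $-\tau u$.

*Step 2: the constraints.* Each process is a thinning of one with intensity $2K|\nu|(dx)\,d\omega\,df$. The total number $N$ of points in these larger processes is at most $64GK$ with probability at least $31/32$. Since $K=c_0\rho\eta\sqrt{rm}\le2c_0m$, this gives $\sum_gK_g\le n/2$.

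Let $P_g^\circ$ project onto the span of the $\omega$'s in the larger process of group $g$. By (F3), $P_g\preceq D^{1/2}P_g^\circ D^{1/2}$. The norm of a positive semidefinite matrix is at most the sum of the norms of its two diagonal blocks. Given the counts, apply Lemma 1 to the $P_g^\circ$, once on the coordinates $T$ and once on $\mathbb R^d$. With probability at least $1-2e^{-5}$,
$$\Big\|\sum_gP_g\Big\|\le C\sqrt{\frac dr}\,\frac{N+r}d+C\,\frac{N+d}d\le C\Big(\frac N{\sqrt{rd}}+1\Big).$$
On $\{N\le64GK\}$, this is at most $\rho G$ when $c_0$ is small and $\rho G$ is large. The prior therefore violates the constraints with probability less than $1/8$.

*Step 3: neighboring hypotheses.* Let $u$ and $\tilde u$ differ in one sign, and put $q=q_{\tilde u}-q_u$. Then $\mathbb Eq^2\le\|u-\tilde u\|^2\le8/r$. Interpolate linearly between the two intensities and between the two covariances. Let $\mu_\lambda$, $0\le\lambda\le1$, be the resulting density of one matrix $Z_g$.

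By the compound Poisson formula, the derivative in $\lambda$ of its log characteristic function at $\Xi\in\mathbb R^{m\times d}$ is
$$K\sum_{j>J}\frac{(-\theta)^j\nu_j}{(2j)!}\,\mathbb E\{q(\omega)\langle\Xi,fl'\rangle^{2j}\}.\tag{S.7}$$
Odd powers vanish by the symmetry of $f$. The change in $\Omega$ cancels the term $j=1$, and the terms $2\le j\le J$ vanish by the choice of $\nu$.

Let $\phi$ be the density of a matrix of independent $N(0,1/2)$ entries. Since $\Omega\succeq I/2$ along the path, $\mu_\lambda=\phi*\mu_\lambda^\circ$ for a probability measure $\mu_\lambda^\circ$. Let $\mathsf H_k(\cdot;V)$ be the Hermite component of degree $k$ of $\phi(\cdot-V)/\phi$. Components of different degrees are orthogonal, and
$$\mathbb E_\phi\,\mathsf H_k(\cdot;V)\mathsf H_k(\cdot;\tilde V)=(2\langle V,\tilde V\rangle)^k/k!.$$
The Fourier transform of $\mathsf H_k\phi$ is $(i\langle\Xi,V\rangle)^k/k!$ times that of $\phi$. Thus (S.7) states that
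$$\partial_\lambda\mu_\lambda=(h\phi)*\mu_\lambda^\circ,\qquad h=K\sum_{j>J}\theta^j\nu_j\,\mathbb E\{q(\omega)\mathsf H_{2j}(\cdot;fl')\}.$$
The score is therefore a conditional expectation of $h$. With tildes denoting independent copies, the Fisher information is at most
$$\mathbb E_\phi h^2\le K^2\sum_{j>J}\frac{(2\theta)^{2j}}{(2j)!}\,\mathbb E(f'\tilde f)^{2j}\ \mathbb E\{q(\omega)q(\tilde\omega)(\omega'D\tilde\omega)^{2j}\}.\tag{S.8}$$

We have $\mathbb E(f'\tilde f)^{2j}/(2j)!\le m^j/(2^jj!)$. On $\mathcal A$, $\|D\omega\|^2\le5$. The operator on $L^2(\mathcal A)$ with kernel $(\omega'D\tilde\omega)^{2j}$ thus has Hilbert–Schmidt norm at most
$$\{(4j-1)!!\}^{1/2}(5/d)^j\le j!\,(10e/d)^j.$$

This operator commutes with orthogonal transformations of $\omega_T$. It preserves the space of functions that are even in $\omega_T$ and average to zero over $\zeta$, and $q$ belongs to that space. The space contains only spherical harmonics in $\zeta$ of degree at least two. Their irreducible representations have dimension at least $r(r+1)/2-1\ge r^2/2$. Every nonzero eigenvalue on the space has at least this multiplicity, and so is at most $\sqrt2/r$ times the Hilbert–Schmidt norm.

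For small $c_0$, (S.8) is therefore at most
$$\frac{12K^2}{r^2}\sum_{j>J}(20ec_0^2)^j\le\frac{K^2}{r^2}e^{-2J}\le\frac{c_0^2}G.$$
This also justifies the series for $h$. The $G$ groups together have information at most $c_0^2$. Integrating over $\lambda$ bounds the total variation distance between neighbors by $c_0/2\le1/4$.

*Step 4: conclusion.* Take $u$ uniformly at random. By Assouad's lemma, any estimator of $\beta$ gets an expected fraction of at least $3/8$ of the $s_0$ signs wrong. With probability at least $1/4$, this fraction is at least $1/6$, and the error is then at least $\tau/\sqrt6$. After discarding the event in Step 2, some admissible fixed parameter has this error with probability at least $1/8$. This proves (4.2).

For Corollary 2, put $x=\rho\sqrt G$. Theorem 1 gives $\mathcal R\le C(1+x)\sqrt{p/n}$. For large $x$, we have $\rho G\ge C$, and (4.2) gives $\mathcal R\ge c\sqrt{p/n}\,x/\log^2(e+x)$. ∎

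### S4. Proof of Theorem 3

*Lower bound.* Only the rank restriction needs checking in Section S3. Each group has at most a Poisson number of factors with mean $2c_0k$, where $k=G^{-a}d\ge G^a$. The probability that some count exceeds $k$ is at most $G(2ec_0)^{G^a}$. This is below $1/32$ when $c_0$ is small in terms of $a$, so the total probability in Step 2 stays below $1/8$. If $\rho G<C$, the second term of the rate is $O(\psi)$.

*Upper bound.* For bounded $\rho\sqrt G$, use $\mathcal R\le C(\psi+\rho\eta)$. We may therefore assume that $\rho\sqrt G$ is large. Put $\varepsilon=G^{-a/2}$, so that $\sqrt\rho$, $\eta$, $\sqrt{K_g/d}$ and $d^{-1/2}$ are all $O(\varepsilon)$.

*Step 1: the weights.* The squared sine in (3.5) equals
$$\Big\{\operatorname{Im}\prod_j(1+i\sqrt{b_jx})\Big\}^2\Big/\prod_j(1+b_jx).$$
The numerator is a polynomial of degree at most $J$ that vanishes at zero. Hence the $c_j$ exist, and comparing slopes at zero gives $\sum_jc_j=1$. At $x=-1/b_j$, the numerator is at most $C^J$ in absolute value, while
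$$\prod_{k\ne j}|1-b_k/b_j|\ge\frac{(j-1)!(J-j)!}{(2J)^{J-1}}\ge C^{-J}.$$
Computing residues gives $\sum_j|c_j|\le C^J$.

*Step 2: one resolvent.* Deleting rows cannot increase the ranks or the overlap. Theorem 1 thus gives $\|S-\Omega\|\le C\rho\eta$, with probability at least $0.99$.

Formula (3.6) commutes with linear changes of variables, so take $\Omega=I$ and $S=I+\Delta$. Apply (S.1) to the second halves. Condition on $S$ and on the $L_g$, and assume (S.3). Replace $N_g=W_g-I$ by its version clipped to $[-t_1/8,t_1/8]$. This changes nothing on (S.2), and the clipped matrices remain independent and orthogonally invariant.

Fix $\alpha=\alpha_j\asymp1/\eta$, and write $\vartheta=\vartheta(\alpha)$ and
$$R_0=(I+\alpha N)^{-1},\quad R_*=\{I+\alpha(N+L)\}^{-1},\quad R=\{S+\alpha(N+L-\Delta)\}^{-1}.$$
All three have bounded norm. Write $A_1\equiv A_2$ if $A_1-A_2$ is a bounded multiple of $I$ plus a matrix of norm $O(\rho\varepsilon)$. Since $\|\alpha\Delta\|=O(\rho)$ and $\|\Delta\|=O(\rho\varepsilon)$,
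$$SRS\equiv R_*+\alpha R_*\Delta R_*.\tag{S.9}$$

For any fixed $d\times k$ matrix $U$ with orthonormal columns and $k\le\max(K_g,2)$, we have
$$\mathbb E\|U'R_0U-\vartheta I\|\le C\varepsilon.\tag{S.10}$$
This follows from three bounds.

1. Concentration on the sphere and (F1) give an expected deviation of at most $C\sqrt{k/d}$ from $d^{-1}(\operatorname{tr}R_0)I$.
2. The trace of $R_0$ is a sum of $d$ functions of the singular values of a standard Gaussian matrix, each $C/\sqrt d$-Lipschitz. Its variance is therefore $O(1)$.
3. Removing $K_g$ Wishart degrees of freedom changes the trace by $O(K_g)$, by interlacing.

Orthogonal invariance implies that, for every fixed symmetric $A$,
$$\mathbb ER_0AR_0=v_1A+v_2d^{-1}(\operatorname{tr}A)I,\qquad v_1=\vartheta^2+O(\varepsilon),\quad v_2=O(1).\tag{S.11}$$
To evaluate $v_1$, take $A=e_1e_2'+e_2e_1'$ and use (S.10). To bound $v_2$, take $A=I$.

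Write $\alpha L=U\Theta U'$, with $U$ orthonormal and $\Theta\succ0$. Woodbury's identity gives
$$R_*=R_0-R_0\Xi R_0,\qquad\Xi=U(\Theta^{-1}+U'R_0U)^{-1}U'.$$
Let $\Xi_0=\alpha L(I+\alpha\vartheta L)^{-1}$. Both $\Xi$ and $\Xi_0$ lie between $0$ and $C\tilde P$. By (S.10), $\mathbb E\|\Xi-\Xi_0\|\le C\varepsilon$.

The mean of $R_0(\Xi-\Xi_0)R_0$ is invariant under orthogonal maps that fix the range of $\tilde P$ pointwise. It is therefore a multiple of $I$ plus a matrix between $-C\varepsilon\tilde P$ and $C\varepsilon\tilde P$. By (S.3) and (S.11),
$$\operatorname{ave}\mathbb ER_*\equiv-\vartheta^2\operatorname{ave}\Xi_0.$$

Next, $(R_0-R_*)^2\preceq CR_0\tilde PR_0$. By (S.3) and (S.11), $\|\operatorname{ave}\mathbb E(R_0-R_*)^2\|\le C\rho$. After taking expectations and averaging, replacing $R_*$ by $R_0$ in the last term of (S.9) therefore costs $O(\rho^{3/2})$. Using (S.11) once more, we obtain
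$$\operatorname{ave}\mathbb E\,SRS\equiv\alpha\vartheta^2\{\Delta-\operatorname{ave}L_g(I+\alpha\vartheta L_g)^{-1}\}.\tag{S.12}$$

*Step 3: combining the resolvents.* Insert (S.12) into (3.6). Since $\sum_jc_j=1$, the error $\Delta$ cancels. For some scalar $\varsigma$,
$$\mathbb E\tilde\Omega=\varsigma I+\operatorname{ave}\sum_jc_jL_g(I+b_jL_g/t_1)^{-1}+O(C^J\rho\eta\varepsilon).$$
By (3.5), the inner sum lies between $0$ and $t_1J^{-2}\tilde P_g$, whatever the eigenvalues of $L_g$. Its average has norm at most $C\rho\eta/J^2$.

Also, $\tilde\Omega-S$ is an average of independent matrices of norm at most $C^J\eta$. For a fixed unit vector $v$, this gives
$$\mathbb E\|(\tilde\Omega-\mathbb E\tilde\Omega)v\|^2\le C^{2J}\eta^2/G.$$
Choose the constant in $J$ so that $C^J\le(\rho\sqrt G)^{a/2}\le G^{a/4}$. Then $\tilde\Omega$ is within $O(G^{-a/4})$ of $I$, and
$$C^J\varepsilon=O(J^{-2}),\qquad C^J/\sqrt G=O(\rho J^{-2}).$$

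Return to the original coordinates, and take $v=(-\beta',1)'$. The first $p$ entries of $\Omega v$ vanish, so the term $\varsigma\Omega$ has no effect on
$$\tilde\beta-\beta=\tilde\Omega_{xx}^{-1}(\tilde\Omega v)_x.$$
Chebyshev's inequality gives $\|\tilde\beta-\beta\|\le C\rho\eta/J^2$, with total failure probability below $1/10$. ∎

### S5. Proof of Theorem 4

Let $\Omega^\pm=I\mp(e_1e_d'+e_de_1')/4$, so that $\beta^\pm=\mp e_1/4$. Use independent standard normal factor scores. Give half of the groups the loading vector $l^\pm=\theta e_1\pm e_d/(4\theta)$, and the others $l^\pm=\theta e_d\pm e_1/(4\theta)$.

In every group, the off-diagonal entries of $\Omega^\pm+l^\pm(l^\pm)'$ cancel, and the diagonal does not depend on the sign. The two models thus give the same Gaussian law. Both overlaps tend to $1/2$ as $\theta\to\infty$. ∎

## References

Armstrong, T. B., Weidner, M. and Zeleneev, A. (2022). Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639.

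Bai, J. and Ng, S. (2023). Approximate factor models with weaker loadings. *Journal of Econometrics* **235**, 1893–1916.

Bandyopadhyay, S., Jain, R., Oppenheim, J. and Perry, C. (2014). Conclusive exclusion of quantum states. *Physical Review A* **89**, 022336.

Bhatia, R. (1997). *Matrix Analysis*. Springer.

Block, J. L., Srinivasan, S., Collins, L., Mokhtari, A. and Shakkottai, S. (2024). Provable meta-learning with low-rank adaptations. arXiv:2410.22264.

Borwein, P. and Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities*. Springer.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *The Annals of Statistics* **39**, 1012–1041.

Carpentier, A., Delattre, S., Roquain, E. and Verzelen, N. (2021). Estimating minimum effect with outlier selection. *The Annals of Statistics* **49**, 272–294.

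Ćevid, D., Bühlmann, P. and Meinshausen, N. (2020). Spectral deconfounding via perturbed sparse linear models. *Journal of Machine Learning Research* **21**(232).

Fan, J., Liu, H., Wang, W. and Zhu, Z. (2018). Heterogeneity adjustment with applications to graphical model inference. *Electronic Journal of Statistics* **12**, 3908–3952.

Fan, J., Lou, Z. and Yu, M. (2024). Are latent factor regression and sparse regression adequate? *Journal of the American Statistical Association* **119**, 1076–1088.

Gu, Y., Liao, K. and Cai, T. (2026). Unveiling invariant and transferable latent factors across heterogeneous environments via ATLAS. arXiv:2607.18209.

Jacod, J. and Reiss, M. (2014). A remark on the rates of convergence for integrated volatility estimation in the presence of jumps. *The Annals of Statistics* **42**, 1131–1144.

Kunisky, D., Wein, A. S. and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636.

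Li, J. and Lyu, Z. (2025). Spectral joint subspace estimation for heterogeneous multi-view data: Geometry and reweighting. arXiv:2512.02866.

Lock, E. F., Hoadley, K. A., Marron, J. S. and Nobel, A. B. (2013). Joint and individual variation explained (JIVE) for integrated analysis of multiple data types. *The Annals of Applied Statistics* **7**, 523–542.

Onatski, A. (2012). Asymptotics of the principal components estimator of large factor models with weakly influential factors. *Journal of Econometrics* **168**, 244–258.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics **1206**, 167–241. Springer.

Raskutti, G., Wainwright, M. J. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory* **57**, 6976–6994.

Saunderson, J., Chandrasekaran, V., Parrilo, P. A. and Willsky, A. S. (2012). Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. *SIAM Journal on Matrix Analysis and Applications* **33**, 1395–1416.

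Shi, N. and Al Kontar, R. (2024). Personalized PCA: Decoupling shared and unique features. *Journal of Machine Learning Research* **25**.

Song, X., Yang, Y. and Ma, C. (2026). Bias-corrected subspace intersection: Minimax-optimal shared subspace estimation in multi-view data. arXiv:2609.05617.

Stott, N. (2016). Maximal lower bounds in the Löwner order. arXiv:1612.05664.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, P., Li, Q., Shen, D. and Liu, Y. (2023). High-dimensional factor regression for heterogeneous subpopulations. *Statistica Sinica* **33**, 27–53.

Yang, Y. and Ma, C. (2025). Estimating shared subspace with AJIVE: The power and limitation of multiple data matrices. arXiv:2501.09336.
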